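# ELS: A Local Search Algorithm for Metric K-means with a Nearly Optimal Number of Cost Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Search heuristics for $k$-means propose sets of centers and compute their costs. We determine, up to logarithmic factors, how many sets must be tried when these costs are the only information available. Suppose that every optimal cluster has at least $\beta n/k$ points for a known $\beta$. The algorithm may ask for the exact cost of any set of at most $k$ data points, but sees no coordinates or distances. For every fixed $\epsilon>0$, we give a randomized $(100+\epsilon)$-approximation in any metric space that makes $\frac{k}{\beta}\log^{O(1)}\frac{2k}{\beta}$ evaluations in its entire run. Previous local search with uniform sampling uses order $k^2/\beta$ evaluations in each round. For $k\ge2$, $\beta\le1/2$ and unrestricted $n$, we prove that $\Omega(k/\beta)$ evaluations are necessary in general metrics for any approximation ratio. If sets of arbitrary size may be evaluated, then $k\log^{O(1)}n$ evaluations suffice without any assumption on cluster sizes.

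## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the sum of squared distances from $n$ data points to their nearest centers. Local search solves it by repeatedly exchanging a center for another point. Its effort is governed by its search space, that is, by the number of solutions whose costs it computes.

The single-swap algorithm of Kanungo et al. [Kanungo *et al.*, 2004] considers $nk$ swaps in a round. LS++ [Lattanzi and Sohler, 2019; Choo *et al.*, 2020] considers $k$ swaps in each of $O(k)$ rounds, but its $D^2$-sampling needs the distance from every point to the current centers. The FLS algorithm of Huang et al. [Huang *et al.*, 2022] shows that uniform sampling can find the swaps when the instance is $\beta$-average, meaning that each optimal cluster has at least $\beta n/k$ points. FLS has ratio $100+\epsilon$ and examines $O(k^2/\beta)$ swaps in each of $O(k)$ sampling rounds.

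The sampling step of FLS uses nothing about the data except the costs of the solutions that it tries. This makes the question behind FLS precise: *how many solutions must be evaluated to find a constant-factor approximation?* A quadratic answer looks plausible. On well-separated data, a sampled point may be useful only when it replaces the one center in its own cluster. The algorithm must then discover a hidden matching between $k$ points and $k$ centers, and each swap tests just one pair.

We show that the answer is nearly linear in $k/\beta$. Our contributions, for fixed $\epsilon>0$, are as follows.

- We introduce ELS (evaluation-only local search). On $\beta$-average instances in any metric space, it finds a $(100+\epsilon)$-approximation with probability at least $4/5$. It evaluates $\frac k\beta\log^{O(1)}\frac{2k}\beta$ sets in total, each of at most $k$ points (Theorem 1). The bound is independent of $n$ and of the aspect ratio. Taking $\beta=k/n$ gives $n\log^{O(1)}n$ evaluations on every instance.
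- For $k\ge2$ and $\beta\le1/2$, every randomized algorithm in this model needs at least $\frac{k}{8\beta}-1$ evaluations, whatever its approximation ratio (Theorem 2). The hard instances are general metrics with $n$ exponential in $k/\beta$.
- The dependence on $\beta$ comes from the limit on the size of evaluated sets. Without this limit, $k\log^{O(1)}n$ evaluations give ratio $100+\epsilon$ on every instance, and $k-2$ are necessary when $n\ge k^2$ (Theorem 3).

These results count exact evaluations. They do not improve the running time of algorithms that can read distances, and the constants and logarithmic factors are large.

### 1.1 Other Related Works

With access to distances, sampled local search has been improved through multiple swaps [Beretta *et al.*, 2023; Huang *et al.*, 2023a] and through cheaper rules for choosing a swap [Fan *et al.*, 2023; Jiang *et al.*, 2025]. Polynomial-time algorithms with full access reach ratios $4.9+\epsilon$ in general metrics and $3+\ln2+\epsilon$ in Euclidean space [Anand *et al.*, 2026]. Uniform sampling under cluster size assumptions is studied in [Meyerson *et al.*, 2004; Huang *et al.*, 2023b; Carmel and Krauthgamer, 2026]. All of these methods use individual distances or coordinates.

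Counting evaluations is the subject of black-box complexity [Droste *et al.*, 2006]. Qian [Qian, 2024] proved clustering guarantees for an evolutionary algorithm with polynomially many iterations. For cardinality-constrained monotone submodular maximization, nearly linearly many evaluations suffice [Badanidiyuru and Vondrák, 2014]. That result approximates the cost *saved* by the centers, so it gives no multiplicative bound on the cost itself. We know of no earlier constant-factor algorithm for $k$-means that uses only a subquadratic number, in $k$, of cost evaluations.

We reuse several known ideas. The test swaps and reassignment bound come from [Arya *et al.*, 2004; Kanungo *et al.*, 2004; Gupta and Tangwongsan, 2008]. Hitting cluster cores by uniform sampling follows [Huang *et al.*, 2022]. Our seeding uses the pigeonhole argument of [Gonzalez, 1985]. Our lower bound uses the expansion of a set function in coverage functions, as in [Chakrabarty and Huang, 2015].

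## 2 Preliminaries

Let $P$ consist of $n\ge k$ indexed points, possibly coincident, in a metric space with distance $d$. Write $\Delta(A,S)=\sum_{p\in A}d(p,S)^2$ and $f(S)=\Delta(P,S)$, with $f(\emptyset)=\infty$. We abbreviate $S\cup\{x\}$ and $S\setminus\{x\}$ by $S+x$ and $S-x$.

Let $C^*$ be an optimal set of at most $k$ centers, chosen anywhere in the metric space, and let $OPT=f(C^*)$. Assign each $p$ to a nearest center $o_p\in C^*$, and put $d_p=d(p,o_p)$. The cluster of $o\in C^*$ is $P_o^*$, and its size is $n_o$. Centers with empty clusters are discarded.

**Assumption 1.** The instance is $\beta$-average for a known $\beta\in(0,1]$. That is, $n_o\ge\beta n/k$ for all $o\in C^*$.

The algorithm knows $n$ and $k$ and refers to points only by their indices. An *evaluation* returns the exact value $f(S)$ for a chosen $S\subseteq P$. We require $|S|\le k$, except in Section 4.1.

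Let $\sigma_o^2=\Delta(P_o^*,\{o\})/n_o$. For a parameter $\delta\le1/2$, the *core* of $o$ is $Z_o=\{p\in P_o^*:d_p\le(1+\delta)\sigma_o\}$. Markov's inequality gives
$$|Z_o|\ge\bigl(1-(1+\delta)^{-2}\bigr)n_o\ge\delta n_o.$$

A *ball* is a pair $(p,s)$ with $p\in P$ and $s\ge0$. It contains the points within distance $s$ of $p$. For each $p$, give the balls with radii in $[a,b)$ total weight $b^2-a^2$. Then $f(S)$ is the weight of the balls that miss $S$. For $S\ne\emptyset$, the *gain*
$$g(x\mid S)=f(S)-f(S+x)$$
is the weight of the balls that contain $x$ and miss $S$. Thus gains decrease as $S$ grows, and $f(S)-f(S\cup X)$ is subadditive in $X$. For $\emptyset\ne S\subseteq S'$, we also have
$$g(c\mid S+x)-g(c\mid S'+x)\le g(c\mid S)-g(c\mid S').\tag{1}$$
Indeed, the right side weighs the balls that contain $c$, miss $S$ and meet $S'$. The left side weighs those among them that also miss $x$.

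## 3 The Proposed ELS Algorithm

The idea is to find a partner for a center $c$ by testing a whole batch of points at once. A solution has no free places for a batch, so we first remove some other centers. Their removal may increase the cost enormously. We therefore arrange the centers in ordered *groups*, such that removing the predecessors of $c$ hardly changes the gain of $c$. The $i$-th center of a group can then use batches of size $i-1$. Scanning $m$ points for every center of the group takes only $O(m\log k)$ batches, and polylogarithmically many groups cover almost all centers.

Within a batch, we use the following procedure. Let $\mathcal B$ be a family of balls of finite weight, and let $X=(x_1,\dots,x_b)$ be a nonempty batch. Let $\phi_i$ be the weight of the balls in $\mathcal B$ that miss $x_1,\dots,x_i$. Choose $u$ uniformly in $(0,\phi_0)$, and find by binary search the least $i$ with $\phi_i<u$. Return $x_i$. If there is no such $i$, or if $\phi_0=0$, return $x_b$.

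We write $\mathrm{Draw}(c,B,X)$ for this procedure when $\mathcal B$ consists of the balls that contain $c$ and miss $B$. In this case, $\phi_i=g(c\mid B\cup\{x_1,\dots,x_i\})$ takes two evaluations.

Fix $\epsilon\in(0,1]$. Hidden constants may depend on $\epsilon$. The parameters are
$$\delta=\frac{\epsilon}{5000},\quad m=\Bigl\lceil\frac{k\ln(20k)}{\delta\beta}\Bigr\rceil,\quad L=\Bigl\lfloor\frac4\delta\Bigr\rfloor\Bigl(1+\Bigl\lceil\log_2\frac k\delta\Bigr\rceil\Bigr),\quad K=\frac{3\cdot10^6L}{\delta^3},\quad \eta=\frac{\delta}{36K^2},$$
$$\gamma=\frac{\eta\delta}{1100L},\quad M=\Bigl\lceil\frac{2\ln(20k)}{\gamma}\Bigr\rceil,\quad\lambda=\Bigl\lceil\frac{3K^2\ln(4km)}{\delta^3}\Bigr\rceil,\quad\kappa=\frac{\delta^3}{10^6LM}.$$

A *sample* is a sequence $Q$ of $m$ independent uniform points of $P$. Under Assumption 1, it meets every core with probability at least $19/20$. To *cut* a sequence into batches of size $b$ is to split it into consecutive blocks of that size, the last of which may be shorter.

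For a current solution $C$ of size $k$, put $F=f(C)$. The *loss* of $c\in C$ is $\ell(c)=g(c\mid C-c)$. The $L$ *threshold pairs* $(\tau,\theta)$ are given by
$$\tau=\frac{F}{5\cdot2^i},\quad 0\le i\le\lceil\log_2(k/\delta)\rceil,\qquad\theta=j\tau,\quad1\le j\le\lfloor4/\delta\rfloor.$$
Write $\ell^+(c)=\max\{\ell(c),\tau\}$. For $k=1$, any core point is a $5$-approximation, so we return the best point of a sample. From now on, $k\ge2$.

**Algorithm 1** Greedy-Seeding

1. Take a sample $Q$. Let $x_1$ be its first point, and let $C_1=\{x_1\}$.
2. For $i=1,\dots,k-1$:
   - Cut $Q$ into batches of size $k-i$, and choose the batch $X$ minimizing $f(C_i\cup X)$.
   - Repeatedly halve $X$, keeping the better half, until one point $x_{i+1}$ remains.
   - Set $C_{i+1}=C_i+x_{i+1}$.
3. Return $C_k$, padded arbitrarily to size $k$.

**Algorithm 2** Grouping$(C,\tau)$

1. Set $U=C$, ordered by nondecreasing loss.
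2. Make $M$ passes. In each pass, start with an empty group $T$ and scan $U$:
   - Call $c$ *quiet* if $B=(C\setminus T)-c$ is nonempty and $g(c\mid B)\le\ell(c)+\eta\ell^+(c)$.
   - If $c$ is quiet, append it to $T$ with probability $\gamma$.
   - At the end of the pass, output $T$ and remove its members from $U$.

**Algorithm 3** Certified-Swap$(C,T,Q,\tau,\theta)$, for a nonempty group $T=(c_1,c_2,\dots)$

1. Evaluate $C-c_1+x$ for every $x\in Q$. Set $C'=C$, and let the pool be $Q$.
2. For $i=2,\dots,|T|$, set $B=C\setminus\{c_1,\dots,c_i\}$ and cut the pool into batches of size $i-1$. For each batch $X$, repeat the following until $X$ is empty or $\lambda$ consecutive draws are uncertified:
   - Let $x=\mathrm{Draw}(c_i,B,X)$. The draw is *certified* if $g(c_i\mid B+x)\le\theta$.
   - If it is certified and $f(C'-c_i+x)\le f(C')-\tau$, perform this swap in $C'$ and go to the next $i$.
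   - If it is certified but fails this test, delete the entry $x$ from $X$ and from the pool.
3. Return the best of $C'$ and the solutions of step 1.

**Algorithm 4** Isolated-Swap$(C,\text{groups},Q,\tau)$

1. For every nonempty group $(c_1,c_2,\dots)$, add the following pairs to a list $\mathcal L$:
   - the pair $(c_1,x)$ for every $x\in Q$;
   - the pair $(c_i,\mathrm{Draw}(c_i,C\setminus\{c_1,\dots,c_i\},X))$ for every $i\ge2$ and every batch $X$ obtained by cutting $Q$ into batches of size $i-1$.
2. Set $C'=C$. Repeat $|\mathcal L|$ times: choose a uniform entry $(c,x)$ of $\mathcal L$, and perform the swap if $c\in C'$ and $f(C'-c+x)\le f(C')-\tau$.
3. Return $C'$.

**Algorithm 5** ELS

1. Obtain $C$ from Algorithm 1.
2. Repeat for $\lceil\kappa^{-1}\ln(5120k^4m)\rceil$ rounds, stopping if $f(C)=0$:
   - For each threshold pair, run Algorithm 2 and take a fresh sample. Run Algorithm 3 on every nonempty group, and run Algorithm 4. All these calls start from $C$.
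   - Replace $C$ by the best solution returned, if it is strictly cheaper.
3. Return $C$.

**Theorem 1.** *Fix $\epsilon\in(0,1]$. On every metric instance satisfying Assumption 1, ELS returns $k$ data points of cost at most $(100+\epsilon)OPT$ with probability at least $4/5$. It makes $O\bigl(\frac k\beta\log^{17}\frac{2k}\beta\bigr)$ evaluations, each of a set of at most $k$ points.*

Keeping the best of $t$ independent runs reduces the failure probability to $5^{-t}$.

### 3.1 Number of Evaluations

A draw for $c_i$ evaluates sets of size at most $(k-i)+(i-1)+1=k$. The other evaluations also respect the size limit.

Put $z=\log(2k/\beta)$. Then $m=O(kz/\beta)$, $L=O(z)$, $M=O(z^4)$ and $\lambda=O(z^3)$. Seeding takes $O(mz)$ evaluations, and each call to Grouping takes $O(kM)$.

One group gives at most $\sum_{i=2}^k\lceil m/(i-1)\rceil=O(mz)$ batches. In Algorithm 3, divide the draws into *runs*, with a new run beginning at each new batch and after each deletion. There are at most $m$ deletions, and hence $O(mz)$ runs. Each run has at most $\lambda$ draws, and each draw takes $O(z)$ evaluations. Thus Algorithm 3 takes $O(mz^5)$ evaluations. Algorithm 4 takes $O(Mmz^2)$.

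A round therefore takes $O(mz^{10})$ evaluations. There are $O(z^6)$ rounds, which gives the bound in Theorem 1.

### 3.2 Analysis

We first describe the distribution of a draw and the quality of the initial solution.

**Lemma 1.** *If $\phi_0>0$, a draw has the same distribution as the following experiment. Choose a ball of $\mathcal B$ in proportion to weight. Return the first point of $X$ in that ball, or $x_b$ if the ball misses $X$.*

*Proof.* The balls whose first point is $x_i$ have weight $\phi_{i-1}-\phi_i$. Those missing $X$ have weight $\phi_b$. These are the lengths of the corresponding intervals for $u$. □

**Lemma 2.** *With probability at least $9/10$, Algorithm 1 returns a solution of cost at most $5120k^4m\cdot OPT$.*

*Proof.* By Markov's inequality and a union bound, with probability at least $9/10$ the sample meets every core and satisfies $\sum_{x\in Q}d_x^2\le20m\cdot OPT/n$. Assume this. One point from each core gives a solution of cost at most $(2+\delta)^2OPT\le5OPT$.

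We may suppose that $f(C_k)>10OPT$. By subadditivity, for every $i\le k$ some $x\in Q$ has $g(x\mid C_i)\ge f(C_i)/(2k)$. The halving loses a factor of at most $2k$. Define $x_{k+1}\in Q$ to maximize $g(\cdot\mid C_k)$. Then
$$g(x_{i+1}\mid C_i)\ge f(C_i)/(4k^2)\qquad(1\le i\le k).$$

Two of these $k+1$ points, say $x_j$ and $x_{i+1}$ with $j\le i$, lie in the same optimal cluster. Their distance $u$ satisfies $nu^2\le80m\cdot OPT$. Adding $x_{i+1}$ shortens each distance to $C_i$ by at most $u$, so
$$g(x_{i+1}\mid C_i)\le2u\sum_pd(p,C_i)\le2u\sqrt{nf(C_i)}.$$
Hence $f(C_k)\le f(C_i)\le64k^4nu^2\le5120k^4m\cdot OPT$. □

Now fix a round in which $F>(100+\epsilon)OPT$. Break ties between centers by a fixed order. Let $P_c$ be the cluster of $c\in C$, and put
$$e_p=d(p,C),\qquad r_o=d(o,C),\qquad F_o=\Delta(P_o^*,C).$$Note that $r_o\le e_p+d_p$ and $e_p\le r_o+d_p$ for $p\in P_o^*$.

A point is *central* for $o$ if it is within distance $a_o=(1+\delta)\sigma_o+\delta r_o$ of $o$. Every core point is central. Serving $P_o^*$ by a central point saves at least
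$$G_o=F_o-\sum_{p\in P_o^*}(d_p+a_o)^2.$$

A center $c$ *captures* $o$ if it is the nearest center of $C$ to $o$. If $c$ captures only $o$, we call $o$ *matched* and let its *test center* be $c(o)=c$. If $u$ optimal centers are unmatched, then at most $u/2$ centers capture them, so at least $u/2$ centers capture nothing. We can therefore give each unmatched $o$ a test center that captures nothing, using each such center at most twice.

Define the reassignment cost
$$\Gamma(c)=\sum_{\substack{p\in P_c\\ c\text{ does not capture }o_p}}\bigl((e_p+2d_p)^2-e_p^2\bigr).$$
Each term bounds the increase caused by sending $p$ to the center that captures $o_p$. For unmatched $o$, put $R_o=\Gamma(c(o))$, so that $\ell(c(o))\le R_o$.

For matched $o$, with $c=c(o)$, put
$$Y_o=P_c\cap P_o^*,\qquad y_o=(1+\delta)\Bigl(\frac1{|Y_o|}\sum_{p\in Y_o}d_p^2\Bigr)^{1/2},\qquad t_o=(1+\delta)r_o+2y_o,$$
where $y_o=0$ if $Y_o$ is empty. Let
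$$R_o=\Gamma(c)+\sum_{p\in Y_o}\bigl((t_o+d_p)^2-e_p^2\bigr).$$
All terms are nonnegative. Sending $Y_o$ to $x$, and reassigning the rest of $P_c$ as above, shows that
$$g(c\mid C-c+x)\le R_o\qquad\text{whenever }d(x,o)\le t_o.\tag{2}$$

**Definition 1.** *An optimal center $o$ is good for $(\tau,\theta)$ if*
$$R_o+2\tau\le\theta\le G_o-2\tau\qquad\text{and}\qquad\delta F/k\le F_o\le4\tau/\delta.$$

A good center has $G_o>0$, which forces $a_o<r_o$ and $n_o\sigma_o^2<F_o$. Minkowski's inequality then gives
$$(1+\delta)\sigma_o\le a_o<r_o,\qquad F_o/4\le n_or_o^2\le4F_o.\tag{3}$$

**Lemma 3.** *For some threshold pair $(\tau,\theta)$, there is a family $\mathcal G$ of at least $3h$ good centers with distinct test centers, where $h=\delta F/(20L\tau)$.*

*Proof.* Put $\xi=\sqrt{OPT/F}<1/10$. Since $\sum_on_or_o^2\le(\sqrt F+\sqrt{OPT})^2$, Minkowski's inequality gives
$$\sum_oG_o\ge F\bigl(1-(2\xi+3\delta)^2\bigr).$$

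Set $v_p=y_o$ if $p\in Y_o$ for a matched $o$, and $v_p=d_p$ otherwise. Then $\sum_pv_p^2\le(1+\delta)^2OPT$. Put $w_p=2d_p+2v_p+\delta(e_p+d_p)$, so that $\sum_pw_p^2\le(4\xi+4\delta)^2F$.

Each point contributes at most $(e_p+w_p)^2-e_p^2$ to $\sum_oR_o$. For $p\in Y_o$, this follows from $t_o+d_p\le e_p+w_p$. Any other point is counted at most twice, and
$$2\bigl((e_p+2d_p)^2-e_p^2\bigr)\le(e_p+4d_p)^2-e_p^2.$$
By Cauchy–Schwarz,
$$\begin{aligned}\frac1F\sum_o(G_o-R_o)&\ge1-(2\xi+3\delta)^2-2(4\xi+4\delta)-(4\xi+4\delta)^2\\&\ge(1-10\xi)(1+2\xi)-13\delta\ge7\delta.\end{aligned}$$
The last step uses $1-10\xi\ge\epsilon/250=20\delta$.

Keep those $o$ with $G_o-R_o\ge3\delta F_o+\delta F/k$. Their values $G_o-R_o$ sum to at least $3\delta F$. For each of them, choose a listed $\tau$ with $5\tau\le G_o-R_o<10\tau$, and a multiple $\theta$ of $\tau$ in $[R_o+2\tau,R_o+3\tau]$. Then $F_o\ge\delta F/k$ and $\theta+2\tau\le G_o\le F_o\le4\tau/\delta$. So $(\tau,\theta)$ is a threshold pair for which $o$ is good.

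Some pair is chosen by at least $3\delta F/(10L\tau)=6h$ centers. We can keep at least half of them while making their test centers distinct. □

Fix this pair and this family. The next lemma shows that few groups cover almost all centers, however widely their losses differ.

**Lemma 4.** *With probability at least $19/20$, Algorithm 2 leaves at most $h$ centers outside the groups.*

*Proof.* Consider a pass that starts with $j=|U|>h$. Flip all its coins in advance, and let $H\subseteq U$ be the set of centers whose coins succeed. Thus $T\subseteq H$. Let $T_c$ be the group just before $c$ is scanned, and let $\nu(c)$ be the nearest center to $c$ in $C-c$.

For $p\in P_c$, let $c'_p$ be its nearest center in $C-c$, at distance $e'_p$. Then
$$\sum_{p\in P_c}(e'_p)^2=\Delta(P_c,C)+\ell(c).$$

Suppose that $c$ is not quiet and that $\nu(c)\notin H$. In $C\setminus T_c$, the center $c$ serves $P_c$ and a set $I_c$ of points whose original centers lie in $T_c$. We bound the increase in the cost of each such point when $c$ is also removed.

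- If $p\in P_c$ and $c'_p\notin H$, the increase is the contribution of $p$ to $\ell(c)$.
- If $p\in P_c$ and $c'_p\in H$, then $d(c,\nu(c))\le e_p+e'_p$. The increase is at most $9(e'_p)^2$.
- If $p\in I_c$ has original center $t$, then $d(c,\nu(c))\le d(c,t)\le2d(p,c)$. The increase is at most $8d(p,c)^2$.

Since $c$ is not quiet,
$$\eta<\frac9{\ell^+(c)}\sum_{p\in P_c,\ c'_p\in H}(e'_p)^2+\frac8{\ell^+(c)}\sum_{p\in I_c}d(p,c)^2.\tag{4}$$
Summed over $c\in U$, the first term has expectation at most $9\gamma(F/\tau+j)$.

For the second term, the sets $I_c$ of non-quiet centers are disjoint. Such a center is never removed during the pass, so it keeps the points that it serves. Let $b_t(p)$ be the increase in the cost of $p$ when $t$ joins $T$. For $p\in I_c$,
$$d(p,c)^2=e_p^2+\sum_{t\in T_c}b_t(p).$$
Since $t$ was quiet, $\sum_pb_t(p)\le2\ell^+(t)$. The scanning order gives $\ell^+(t)\le\ell^+(c)$ for $t\in T_c$. Hence the second terms of (4) sum to at most
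$$8\sum_{t\in H}\bigl(\Delta(P_t,C)/\tau+2\bigr),$$
whose expectation is at most $8\gamma(F/\tau+2j)$.

At most $\gamma j$ centers have $\nu(c)\in H$ in expectation. Also $F/\tau<20Lj/\delta$, because $j>h$. The expected number of non-quiet centers is therefore at most
$$\frac{26\gamma}{\eta}\Bigl(j+\frac F\tau\Bigr)\le\frac{546\gamma L}{\eta\delta}\,j\le\frac j2.$$

Whether a center is quiet does not depend on its own coin, so $\mathbb E|T|\ge\gamma j/2$. Thus each pass multiplies the expectation of $|U|\cdot\mathbf 1[|U|>h]$ by at most $1-\gamma/2$. After $M$ passes, this expectation is at most $ke^{-\gamma M/2}\le1/20$. Since $|U|>h$ implies $|U|\ge1$, the lemma follows. □

For $o\in\mathcal G$, write $D_o=d(o,C-c(o))$.

**Definition 2.** *A center $o\in\mathcal G$ is isolated if it is matched and $D_o\ge Kr_o$.*

We first treat centers that are not isolated. A draw need not return a central point, but it often returns a point that makes the test center cheap to remove.

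**Lemma 5.** *Let $o\in\mathcal G$ be non-isolated. Suppose that $c=c(o)$ belongs to a group, and let $B$ be obtained from $C$ by removing $c$ and its predecessors. If $X$ contains a central point of $o$, then $\mathrm{Draw}(c,B,X)$ is certified with probability at least $\delta^3/(3K^2)$.*

*Proof.* We omit the subscript $o$ from $r,D,Y,y$ and $t$. If $o$ is matched, then $\ell(c)\le R_o+\Lambda$, where $\Lambda=\sum_{p\in Y}\bigl((D+d_p)^2-e_p^2\bigr)$. Using $e_p\ge|r-d_p|$ and $D<Kr$, we get
$$\Lambda\le\sum_{p\in Y}(D+r)(D-r+2d_p)\le K^2|Y|r(r+y).\tag{5}$$
Moreover, $|Y|y\le(1+\delta)n_o\sigma_o\le n_or$. By (3), $\Lambda\le2K^2n_or^2\le32K^2\tau/\delta$.

Whether or not $o$ is matched, it follows that $\ell^+(c)\le36K^2\tau/\delta=\tau/\eta$. Since $c$ was quiet, $g(c\mid B)\le\ell(c)+\tau$. By (1), every $x$ satisfies
$$g(c\mid B+x)\le g(c\mid C-c+x)+\tau.\tag{6}$$

If $\ell(c)\le R_o+\tau$, every draw is certified. Otherwise, $o$ is matched and $\Lambda>\tau$. Applying (2) to the center of $C-c$ nearest to $o$ also shows that $D>t$.

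At least $\delta|Y|$ points $p\in Y$ have $d_p\le y$. Consider their balls $(p,s)$ with $r+y\le s<r+y+\delta r$. Each contains $c$ and every central point of $o$, and so it meets $X$. Each lies within distance $t$ of $o$. It therefore misses $B$, and every point in it is certified by (2) and (6).

By (5), these balls have weight at least
$$2\delta^2|Y|r(r+y)\ge2\delta^2\Lambda/K^2.$$
The total weight is $g(c\mid B)\le\theta+\Lambda\le5\Lambda/\delta$. Lemma 1 completes the proof. □

A certified point either gives an improvement or has small gain, in which case deleting it does no harm. This is why the deletions can be shared by all centers of a group.

**Lemma 6.** *Suppose that $Q$ contains a central point of every $o\in\mathcal G$. If a group contains the test centers of $v\ge1$ non-isolated members of $\mathcal G$, then Algorithm 3 lowers the cost by at least $\delta\tau v/12$ with probability at least $1/2$.*

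*Proof.* If $c_1$ is one of these test centers, step 1 gains at least $G_o-R_o\ge4\tau$ for its $o$. This suffices when $v=1$. In all other cases, at least $v/2$ of the test centers are processed in step 2.

Call a run *unlucky* if it concerns one of these centers $c(o)$, its batch contains a central point of $o$, and it consists of $\lambda$ uncertified draws. There are at most $2km$ runs. By Lemma 5, each is unlucky with conditional probability at most $1/(4km)$. With probability at least $1/2$, no run is unlucky. Assume this.

When $c_i$ is processed, $B\subseteq C'-c_i$. Every certified point therefore satisfies
$$f(C')-f(C'-c_i+x)=g(x\mid C')-g(c_i\mid C'-c_i+x)\ge g(x\mid C')-\theta.\tag{7}$$

Let $W$ be the total decrease in step 2, and let $A$ be the set of inserted points. Each performed swap gains at least $\tau$, and $\theta\le4\tau/\delta$. By (7), $g(x\mid C')$ is at most $5/\delta$ times the decrease from that swap. The solution $C'$ is always contained in $C$ together with the earlier insertions. Since gains decrease as a set grows, summing gives
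$$f(C)-f(C\cup A)\le5W/\delta.$$

Call $o$ *spoiled* if $\Delta(P_o^*,C\cup A)<F_o-\tau$. At most $5W/(\delta\tau)$ centers are spoiled. If $o\in\mathcal G$ is not spoiled, each of its central points satisfies
$$g(x\mid C')\ge G_o-\tau\ge\theta+\tau$$
at all times. By (7), such a point is never deleted.

When the test center of an unspoiled, non-isolated $o$ is processed, some batch thus contains a central point of $o$ throughout. This batch cannot become empty, and abandoning it would require an unlucky run. So a swap is performed for $c(o)$. There are at most $W/\tau$ swaps, and hence
$$\frac v2\le\frac W\tau+\frac{5W}{\delta\tau}\le\frac{6W}{\delta\tau}.\qquad\square$$

The loss of an isolated test center may be arbitrarily larger than $F$, and certification can then fail. In this case, a draw finds a core point directly.

**Lemma 7.** *Fix groups that contain the test centers of at least $h$ isolated members of $\mathcal G$. Over the sample and its own random choices, Algorithm 4 lowers the cost by at least $\delta^2h\tau/38400$ in expectation.*

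*Proof.* Fix one of these centers $o$, and write $c=c(o)$, $r=r_o$ and $D=D_o$. Let $V$ be the set of data points within distance $D/8$ of $o$. Any other optimal center $o'$ is captured by a center of $C-c$, so $D\le2d(o,o')+r$. Thus $d(o,o')>D/4$, and $V\subseteq P_o^*$.

*Finding a pair.* Consider the balls $(p,s)$ with $p\in Z_o$ and $D/32\le s<D/16$. They contain $c$ and $Z_o$, they miss $C-c$, and their data points lie in $V$. Their weight is at least $\delta n_oD^2/400$. On the other hand, $\Gamma(c),\tau\le F_o\le4n_or^2$, so
$$\ell^+(c)\le4n_or^2+n_o(D+r)^2\le2n_oD^2.$$
The draws for $c$ use a family of weight at most $2\ell^+(c)$. Each therefore selects one of these balls with probability at least $\delta/1600$.

With probability at least $\delta/2$, the sample meets $P_o^*$ and its first point $x$ in $P_o^*$ belongs to $Z_o$. Then $x$ is the first point of its batch in each of these balls. So $\mathcal L$ contains a pair $(c,x)$ with $x\in Z_o$ with probability at least $\delta^2/3200$. This also holds when $c$ is first in its group. In this event, call $o$ *found*.

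*Performing the swaps.* Call $o$ *intact* if $c$ is the only center of $C'$ within distance $D/3$ of $o$. Initially all isolated centers are intact. Two isolated centers with $D_o\ge D_{o'}$ satisfy $d(o,o')\ge D_o-r_{o'}>2D_o/3$. These neighborhoods are therefore disjoint, and each swap destroys the intactness of at most two centers.

Let $o$ be intact and $x\in Z_o$. Both in $C$ and in $C'$, the center $c$ serves all of $V$. Replace $c$ by $x$, and send its entire current cluster $P'_c$ to $x$. For $p\in P_o^*\setminus V$, we have $r\le8d_p/K$. The decrease on $V$ is thus at least
$$G_o-\sum_{p\in P_o^*\setminus V}\bigl((d_p+r)^2-d_p^2\bigr)\ge G_o-\frac{17}Kn_o\sigma_o^2.$$
For $p\in P'_c\setminus V$, we have $d(p,c)\ge Kr/10$ and $d(x,c)\le2r$. The increase on these points is at most $\frac{47}K\Delta(P'_c,C')$.

At any time, the two error terms sum over all intact centers to at most $48F/K$. Since $G_o\ge4\tau$, the swap gains at least $\tau$ for all but
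$$\frac{16F}{K\tau}\le\frac{\delta^2h}{6400}$$
intact centers.

Condition on $\mathcal L$, and let $N$ be the number of found centers minus $\delta^2h/6400$. Suppose that $N>0$. While fewer than $N/4$ swaps have been performed, at least $N/2$ entries of $\mathcal L$ would be accepted. Let $\pi$ be the probability that fewer than $N/4$ swaps are performed in total. The expected number of swaps is at least
$$\max\{\pi N/2,\ (1-\pi)N/4\}\ge N/6.$$
This bound is trivial when $N\le0$. Finally, $\mathbb EN\ge\delta^2h/6400$, and each swap gains at least $\tau$. □

*Proof of Theorem 1.* Consider a round with $F>(100+\epsilon)OPT$. By Lemmas 3 and 4, with probability at least $19/20$ the groups contain the test centers of at least $2h$ members of $\mathcal G$. If at least $h$ of them are isolated, apply Lemma 7. Otherwise, some group contains at least $h/M$ test centers of non-isolated members. The independent sample meets every core with probability at least $19/20$, and then Lemma 6 applies. Overall, the expected decrease is at least
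$$\frac{\delta^2h\tau}{41000M}\ge\kappa F.$$

The cost never increases. Hence each round multiplies the expectation of
$$f(C)\cdot\mathbf 1[f(C)>(100+\epsilon)OPT]$$
by at most $1-\kappa$. Condition on the conclusion of Lemma 2. If $OPT=0$, we are done. Otherwise, the final expectation is at most $OPT$, so the conditional failure probability is at most $1/100$. The total failure probability is at most $0.11$. The evaluations were counted in Section 3.1. □

## 4 Lower Bound

One evaluation can contain $k$ sampled points, so one might hope to locate a small cluster with about $1/\beta$ evaluations. We show that the cost of any set that omits a distant cluster can be made to carry no information about the small one.

**Theorem 2.** *Let $k\ge2$, $\beta\in(0,1/2]$ and $\alpha\ge1$. Suppose that a randomized algorithm makes at most $q$ evaluations, each of at most $k$ points. Suppose also that on every $\beta$-average metric instance, of any size, it returns an $\alpha$-approximation with probability at least $2/3$. Then $q\ge\frac{k}{8\beta}-1$.*

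*Proof.* Let $N=\lfloor k/\beta\rfloor-k+1\ge k/(2\beta)$ and $w=6kN2^{N+k}$. We may assume $q+1\le N$. We construct one instance for each $i\in\{1,\dots,N\}$.

*The points.* There are *sites* $u_1,\dots,u_N,v_1,\dots,v_{k-2}$, each holding $w$ data points. The sites $u_1,\dots,u_N$ form one block, and each $v_j$ has its own block. For every set $T$ of sites that contains some $v_j$, add a *probe* $p_T$ to the block of the first such $v_j$. A probe is a new location holding one data point. Thus $n\le(N+k-1)w\le kw/\beta$.

Put $R=\alpha n$. Distinct locations in a block are at distance $1$, except that $u_i$ is at distance $R$ from the other sites of its block. Sites in different blocks are at distance $D\ge R$, which is chosen below.

*The probes.* For a nonempty set $S$ of sites, let $\varphi_i(S)$ be the cost of the points at sites in instance $i$. Let $\varphi_0(S)$ be this cost when all of $u_1,\dots,u_N$ are at mutual distance $1$, plus $w(R^2-1)$ if $S$ contains one of them. Then $\varphi_i(S)=\varphi_0(S)$ whenever $u_i\notin S$. Moreover, $\varphi_i-\varphi_0$ does not depend on $D$.

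Call $S$ *complete* if it contains every $v_j$. Put $\psi_i(S)=\varphi_0(S)-\varphi_i(S)$ if $S$ is nonempty and incomplete, and $\psi_i(S)=0$ otherwise. Expand $\psi_i$ as a multilinear polynomial in the variables $\mathbf 1[x\notin S]$, one for each site $x$:
$$\psi_i(S)=\sum_Ta_{i,T}\,\mathbf 1[S\cap T=\emptyset].$$
Since $\psi_i$ vanishes on complete sets, $a_{i,T}=0$ unless $T$ contains some $v_j$.

Let $b=\max_{i,T}|a_{i,T}|$ and $D=\max\{R,b\}$. Place $p_T$ at distance $\sqrt{D^2+b+a_{i,T}}$ from every site outside $T$. All remaining distances between blocks equal $D$.

Each block is a metric space with nonzero distances in $[1,D]$, and all distances between blocks lie in $[D,D+1]$. The triangle inequality follows.

Choosing $u_i$, another site of its block, and every $v_j$ costs at most $n$. Since $R^2>\alpha n$, every $\alpha$-approximation must use $u_i$, another site of its block, and one location in each other block. In particular, each optimal cluster has at least $w$ points, so the instance is $\beta$-average.

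*The evaluations.* Let $S$ be a nonempty set of sites. If $S$ contains the site in the block of $p_T$, this probe costs $1$. Otherwise, it costs $D^2+(b+a_{i,T})\mathbf 1[S\cap T=\emptyset]$. The total cost in instance $i$ is therefore
$$f_i(S)=f_0(S)+\varphi_i(S)-\varphi_0(S)+\psi_i(S),$$
where $f_0$ does not depend on $i$. Thus $f_i(S)=f_0(S)$ unless $S$ is complete and contains $u_i$. In that case, say that $S$ *exposes* $i$. A set of at most $k$ sites exposes at most two values of $i$.

Choose $i$ uniformly, and independently assign indices to the data points by a uniform permutation. Fix the coins of the algorithm, and regard its output as one more evaluation. Run it against $f_0$, stopping if it uses a probe. Its answers depend only on the locations of the at most $kN$ indices that it uses. It therefore uses a probe with probability at most
$$\frac{kN2^{N+k}}{n-kN}\le\frac16.$$

This run is independent of $i$, so it exposes $i$ with probability at most $2(q+1)/N$. If neither event occurs, the run on instance $i$ is identical and fails. Hence $2/3\le1/6+2(q+1)/N$, which gives $q+1\ge N/4\ge k/(8\beta)$. □

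### 4.1 Evaluating Larger Sets

**Theorem 3.** *Fix $\epsilon\in(0,1]$, and allow evaluations of subsets of $P$ of any size. On every metric instance, $k\log^{O(1)}n$ evaluations suffice to find $k$ centers of cost at most $(100+\epsilon)OPT$ with probability at least $4/5$. If $n\ge k^2$, at least $k-2$ evaluations are necessary to achieve any finite ratio with this probability.*

*Proof.* The case $k=1$ is Theorem 1 with $\beta=1$. For $k\ge2$, Assumption 1 was used only for the samples in Lemmas 2, 6 and 7. We replace these three uses.

For seeding, use all of $P$ as a single batch. Halving loses a factor of at most $2n$, and any two points of an optimal cluster are at distance $u$ with $u^2\le4OPT$. The proof of Lemma 2 gives initial cost at most $256n^3k^2OPT$. Accordingly, use $\lceil\kappa^{-1}\ln(256n^3k^2)\rceil$ rounds.

For Algorithm 3, redefine $m=\lceil4k\delta^{-4}\ln(20k)\rceil$. Obtain each point of $Q$ by an independent draw with $X=P$ and with $\mathcal B$ the balls that miss $C$. Here $\phi_i=f(C\cup\{x_1,\dots,x_i\})$. For a good center $o$, consider the balls $(p,s)$ with $p\in Z_o$ and $s<\delta r_o$. They contain $p$ and contain only central points, so they miss $C$ by (3). Their weight is at least
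$$\delta^3n_or_o^2\ge\delta^4F/(4k).$$
By Lemma 1, $Q$ contains a central point of every good center with probability at least $19/20$.

For Algorithm 4, list the pair $(c,\mathrm{Draw}(c,C-c,X))$ for each $c\in C$, where $X$ is $P$ in uniformly random order. The first point of $P_o^*$ in this order lies in $Z_o$ with probability at least $\delta$. The proof of Lemma 7 applies unchanged.

Each draw and each seeding step takes $O(\log n)$ evaluations. The proof of Theorem 1 now gives the upper bound.

For the lower bound, take $k\ge2$ locations at mutual distance $1$. Put a uniformly random set $J$ of $k-1$ indices at distinct locations, and put all other points at the last location. Then $OPT=0$, so the output must contain $J$. For a given $S$, the cost is determined by $|S\cap J|$ and has at most $k$ possible values. With its coins fixed, an algorithm making $q$ evaluations has at most $k^q$ outputs, each correct for at most $k$ choices of $J$. Since $\binom n{k-1}\ge k^{k-1}$, its success probability is at most $k^{q+2-k}$. Hence $q\ge k-2$. □

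## 5 Conclusion

For $\beta$-average metric $k$-means with $k\ge2$ and $\beta\le1/2$, the worst-case number of solutions that must be evaluated to reach a constant ratio is $k/\beta$, up to logarithmic factors. The upper bound retains the ratio $100+\epsilon$ of FLS and uses only the costs of sets of at most $k$ centers. It remains open whether comparisons between costs suffice, and whether the lower bound holds for Euclidean instances or for $n$ polynomial in $k/\beta$.
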